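\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DIR}{\mathrm{DIR}}
\newcommand{\TOT}{\mathrm{TOT}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\one}{\boldsymbol{\iota}}
\newcommand{\zero}{\boldsymbol{0}}

\title{Optimal Rates for Regression Discontinuity Designs\\ with Spillovers of Unknown Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper determines how accurately a regression discontinuity design (RDD) can recover direct and total treatment effects under linear-in-means spillovers of radius $r$. Auerbach, Cai and Rafi (2024) show that local linear regression recovers one effect, the other, or possibly neither, depending on the ratio of $r$ to the bandwidth. We find the minimax rates over all estimators, across all three regimes and for every smoothness $s\ge1$. With $k$ running variables, the rate for the total effect is $n^{-s/(2s+k)}+r^s$. We attain it without knowing the radius or the spillover weights, whereas linear estimators can miss it even when both are known. With one running variable and uniform weights, the rate for the direct effect is $\min\{1,\,n^{-s/(2s+1)}+(nr)^{-1/2}\}$. Not knowing the radius costs a logarithmic factor only when the radius is small, and we find its exact order. No spillover coefficient is required to be nonzero.
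\end{abstract}

\section{Introduction}

A regression discontinuity design (RDD) compares units on the two sides of a cutoff. Its standard justification (Hahn, Todd and van der Klaauw 2001) presumes that these units do not affect each other. When the running variable is location, however, the units being compared are neighbors. A unit may respond to its neighbors' treatments (exogenous spillovers) and to their outcomes (endogenous spillovers), in the sense of Manski (1993). There are then two effects to estimate: the direct effect of treating one unit and the total effect of treating everyone.

Auerbach, Cai and Rafi (2024), henceforth ACR, model this situation with linear-in-means spillovers of radius $r$. Their Theorem 1 shows that local linear regression with bandwidth $h$ converges to the direct effect if $r\gg h$, to the total effect if $r\ll h$, and to a quantity that need not be causal if $r\propto h$. For the last regime they propose the local spillover regression, whose theory takes the radius and the spillover weights as known. These results describe two particular estimators. They leave open what the data can reveal about each effect at a given radius, and whether the researcher has to know that radius.

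This paper answers both questions. Our first contribution is the minimax rate for each effect as a function of the sample size and the radius. The upper and lower bounds match up to constants at every sample size. They show that the phase transition occurs when $r$ is of the order of the usual optimal bandwidth. Below that point the total effect is as easy to estimate as in an RDD without spillovers. Above it the direct effect is. At the transition, where local linear regression can miss both effects, both are estimable at the usual rate.

Our second contribution is a pair of estimators that do not use the radius. For the total effect, \emph{filtered donut regression} is exactly rate optimal. It allows arbitrary unknown weights, several running variables and irregular boundaries. For the direct effect, \emph{local profile regression} with a data-driven bandwidth loses a logarithmic factor at small radii, and we prove that this loss is unavoidable. We also give ACR's Theorem 1 an explicit form with a remainder that is uniform in the radius, and we show that linear estimators of the total effect are not rate optimal at the transition.

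Other work on RDD with interference includes Aronow, Basta and Halloran (2017), who use local randomization, and Owusu and Avila M\'arquez (2026), who study identification. Dal Torrione, Arduini and Forastiere (2024) derive convergence rates for local polynomial estimators on an observed network. Optimal rates under interference have been studied for experiments by Leung (2022), Faridani and Niehaus (2022) and Kandiros, Harshaw and S\"avje (2026), and for linear-in-means coefficients on an observed network by Hayes and Levin (2024). We know of no earlier minimax or adaptation result for spillovers along the running variable.

Several of our tools have precedents. Removing an unknown solution of a difference equation by a data-driven convolution is the idea behind adaptive filtering; see Harchaoui, Juditsky, Nemirovski and Ostrovskii (2018). We combine pairwise estimators by a min--max rule as in Juditsky and Nemirovski (2018), using commuting kernels and penalties in the manner of Lepski (1990) and Goldenshluger and Lepski (2011). The norm comparison behind our direct effect estimator is a version of the Bautin ideal argument; see Fran\c{c}oise and Yomdin (1997) and Yomdin (2014). The lower bound for adaptation follows Brown and Low (1996).

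Section \ref{sec:frame} sets out the model, Section \ref{sec:rates} gives the rates, and Section \ref{sec:est} constructs the estimators. Section \ref{sec:conc} concludes. Appendix \ref{app:proofs} proves the results from lemmas that are stated in Appendix \ref{app:lemmas} and proved in Appendix \ref{app:lemproofs}.

As in ACR, $\ll$, $\propto$ and $\gg$ mean that a ratio tends to zero, to a positive constant and to infinity. The closed Euclidean ball is $B(z,t)$. Fix $s\ge 1$ and let $p=\lceil s\rceil-1$. The H\"older norm $\|g\|_s$ is the largest of the sup-norms of the derivatives of $g$ of order at most $p$ and the $(s-p)$-H\"older constants of those of order $p$. A signed measure $\Phi$ has total variation $\|\Phi\|$ and acts on functions by $\Phi g(z)=\int g(z+u)\,\Phi(du)$. Any two such operators commute.

\section{Econometric Framework}\label{sec:frame}

The framework is that of ACR, extended to general smoothness, dimension and weights.

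\subsection{Potential Outcomes}

Agents are indexed by $z\in\mathcal Z=[-1,1]^k$. Write $Ag(z)$ for the average of $g$ over the neighbors of $z$, to be specified in Section \ref{sec:nbhd}. Fix $L\ge1$ and $\bar\delta\in(0,1)$.

\begin{assump}[Potential Outcomes]\label{as:model}
Under a Borel assignment $d:\mathcal Z\to\{0,1\}$, the outcome function is the bounded solution of
\begin{equation}\label{eq:model}
Y_d=d\,m^++(1-d)\,m^-+\delta\, AY_d+\gamma\, Ad ,
\end{equation}
where the functions $m^+,m^-,\delta,\gamma$ have $\|\cdot\|_s\le L$ on $\mathcal Z$ and $\sup|\delta|\le\bar\delta$.
\end{assump}

The solution is given by a Neumann series in $\delta A$. It is unique and bounded by $M=2L/(1-\bar\delta)$. The case $s=1$ covers the conditions of ACR's Theorem 1, and $s=2$ is the usual smoothness for local linear regression.

\subsection{Parameters of Interest}

Let $\one$ and $\zero$ be the assignments that treat everyone and no one.

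\begin{definition}[Treatment Effects]
The direct and total effects at $z=0$ are
\[
\tau_\DIR=m^+(0)-m^-(0),\qquad \tau_\TOT=Y_{\one}(0)-Y_{\zero}(0).
\]
\end{definition}

\subsection{Neighborhood Structure}\label{sec:nbhd}

\begin{assump}[Neighborhood]\label{as:nbhd}
$Ag(z)=\int g\,dW_z$ for a Markov kernel $W_z$ supported in $B(z,r)\cap\mathcal Z$. There is a probability measure $W$ on $B(0,r)$ such that $Ag(z)=Wg(z)$ whenever $B(z,r)\subset\mathcal Z$.
\end{assump}

The weights $W$ may decay with distance, be asymmetric or have atoms. We call the weights \emph{uniform} if $W_z$ is uniform on $B(z,r)\cap\mathcal Z$. ACR study uniform weights with $k=1$. Throughout, $0<r\le r_0:=1/(p+3)$, and $r$ may depend on $n$ in any way.

\subsection{Sampling}

From now on $d$ is the indicator of a known Borel set $\mathcal T$, and $y=Y_d$.

\begin{assump}[Assignment]\label{as:assign}
If $k=1$, then $\mathcal T=[0,1]$. In general, there is $a\in(0,1/3)$ such that for every $h\in(0,1/2]$ there are points $z_h^\pm$ with
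\[
B(z_h^+,3ah)\subset B(0,h)\cap\mathcal T,\qquad B(z_h^-,3ah)\subset B(0,h)\setminus\mathcal T .
\]
\end{assump}

This allows curved boundaries and corners. For $k=1$, take $a=1/7$ and $z_h^\pm=\pm h/2$.

\begin{assump}[Sampling]\label{as:sample}
The pairs $(Y_i,Z_i)$, $i\le n$, are i.i.d., with $Z_i$ uniform on $\mathcal Z$ and $Y_i=y(Z_i)+\varepsilon_i$. Moreover $\E[\varepsilon_i\mid Z_i]=0$ and $\E[\varepsilon_i^2\mid Z_i]\le\sigma^2$ for a given $\sigma>0$.
\end{assump}

Let $\mathcal P(r)$ be the set of models satisfying Assumptions \ref{as:model}--\ref{as:sample}, and let $\mathcal U(r)\subset\mathcal P(r)$ consist of those with uniform weights. For a set of models $\mathcal Q$, put
\[
\Risk_\TOT(\hat\tau,\mathcal Q)=\sup_{\mathcal Q}\big(\E(\hat\tau-\tau_\TOT)^2\big)^{1/2},
\]
and define $\Risk_\DIR$ likewise. Unless we say otherwise, positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $(k,s,L,\bar\delta,\sigma,a)$ and on the fixed tuning constants below. In particular they never depend on $n$, $r$ or the weights. Estimators may use $(k,s,L,\bar\delta,\sigma,a)$.

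\section{Optimal Estimation in the Presence of Spillovers}\label{sec:rates}

Section \ref{sec:main} states the main result. Sections \ref{sec:llr} and \ref{sec:donut} compare it with what local linear regression and donut-hole designs deliver.

\subsection{Minimax Rates of RDD}\label{sec:main}

Let $h_*=\frac12n^{-1/(2s+k)}$. Without spillovers, $h_*$ is the order of the optimal bandwidth and $h_*^s$ is the optimal rate (Stone 1980).

\begin{theorem}\label{th:main}
The following hold for all $n\ge1$ and $r\in(0,r_0]$. The infima are over all estimators, including those that use $r$.
\begin{itemize}
\item[(a)] For every $k$, there is an estimator $\hat\tau_\TOT$, using neither $r$ nor the weights, such that
\[
c\,(h_*^s+r^s)\le\inf_{\hat\tau}\Risk_\TOT(\hat\tau,\mathcal U(r))\le\Risk_\TOT(\hat\tau_\TOT,\mathcal P(r))\le C\,(h_*^s+r^s).
\]
\item[(b)] For $k=1$,
\[
c\min\Big\{1,h_*^s+\frac1{\sqrt{nr}}\Big\}\le\inf_{\hat\tau}\Risk_\DIR(\hat\tau,\mathcal U(r))\le C\min\Big\{1,h_*^s+\frac1{\sqrt{nr}}\Big\}.
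\]
\item[(c)] For $k=1$, there is an estimator $\hat\tau_\DIR$, not using $r$, such that
\[
\Risk_\DIR(\hat\tau_\DIR,\mathcal U(r))\le C\,v_n(r),\qquad v_n(r):=\min\Big\{1,h_*^s+\sqrt{\frac{\log(e+h_*/r)}{nr}}\Big\}.
\]
Conversely, let $\hat\tau$ have root mean squared error at most $C'h_*^s$ when $m^\pm=\delta=\gamma=0$ and the errors are $N(0,\sigma^2)$. Then $\Risk_\DIR(\hat\tau,\mathcal U(r))\ge c'v_n(r)$ for every $r$, where $c'>0$ also depends on $C'$.
\end{itemize}
\end{theorem}

For $k=1$, $s=2$ and $r\ge(\log n)/n$, the rates are as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $r\gg n^{-1/5}$ & $r\propto n^{-1/5}$ & $r\ll n^{-1/5}$\\
\midrule
$\tau_\TOT$, $r$ known or unknown & $r^2$ & $n^{-2/5}$ & $n^{-2/5}$\\
$\tau_\DIR$, $r$ known & $n^{-2/5}$ & $n^{-2/5}$ & $(nr)^{-1/2}$\\
$\tau_\DIR$, $r$ unknown & $n^{-2/5}$ & $n^{-2/5}$ & $\{\log(n^{-1/5}/r)/(nr)\}^{1/2}$\\
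\bottomrule
\end{tabular}
\end{center}

Uniformly consistent estimation of the total effect is possible if and only if $r\to0$. For the direct effect with known radius, it is possible if and only if $nr\to\infty$. A single pair of estimators recovers both effects whenever $(\log n)/n\ll r\ll1$.

Some restriction on the weights is needed in (b) and (c). Indeed $\mathcal P(r)$ contains $\mathcal U(r')$ for every $r'\le r$, so (b) implies that the minimax risk for $\tau_\DIR$ over $\mathcal P(r)$ is bounded away from zero.

\subsubsection*{Relation to Existing Work}

The closest results are ACR's Theorems 2--4 on local spillover regression. They give the rate $n^{-2/5}$ in the middle column of the table, for fixed coefficient functions, a known radius and uniform weights. That rate result, like their consistency result for $\tau_\TOT$, assumes that $\delta(0)\neq0$ and that $\tau_\DIR$ or $\gamma(0)$ is nonzero. They suggest cross-validating the radius as a heuristic.

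Theorem \ref{th:main} attains $n^{-2/5}$ in that column uniformly over the model, with unknown radius and without those conditions. For the total effect it also dispenses with knowledge of the weights. It supplies the other two columns and shows that every entry is optimal. Uniformity is possible because our analysis never requires $\delta(0)$ or $\gamma(0)$ to be recovered. On the other hand, ACR obtain a limiting distribution and estimate these two coefficients, which we do not.

\subsection{Estimands of RDD}\label{sec:llr}

Let $k=1$, and let $\hat\tau_{\rm RDD}$ be the difference between the intercepts of local linear regressions on the two sides of the cutoff. As in ACR, the kernel is a bounded density on $[-1,1]$ with mean zero, and the bandwidth satisfies $h\to0$ and $nh\to\infty$. The population intercepts are $\int_0^1K^\pm(x)\,y(\pm hx)\,dx$, where the equivalent kernels $K^\pm$ are bounded and integrate to one. Let $K^*=(K^++K^-)/2$, let $S_j$ be a sum of $j$ independent uniform variables on $[-1,1]$, and define
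\[
\Omega(x)=(1-\delta(0))\sum_{j\ge1}\delta(0)^{j-1}\,\PP(|S_j|\le x),\qquad \omega(t)=\int_0^1K^*(x)\,\Omega(x/t)\,dx .
\]

\begin{proposition}\label{pr:llr}
For a fixed kernel, uniformly over $r\le r_0$ and over $\mathcal U(r)$,
\[
\hat\tau_{\rm RDD}=\tau_\DIR+\omega(r/h)\,(\tau_\TOT-\tau_\DIR)+O_p\big(h+(nh)^{-1/2}\big).
\]
\end{proposition}

Since $\omega(\infty)=0$, $\omega(0+)=1$ and $\omega$ is continuous, the three cases of ACR's Theorem 1 follow for $r\le r_0$. The proof refines their Neumann series argument. The proposition shows that the target of local linear regression moves with the unknown ratio $r/h$. Theorem \ref{th:main} shows that other estimators avoid this.

\subsection{Donut-Hole Designs}\label{sec:donut}

A donut-hole design discards the observations nearest the cutoff; see Noack and Rothe (2023). ACR point out that endogenous spillovers pass through a hole of width $r$. One can widen the hole, at the price of extrapolating farther. The next result shows that no remedy of this type is rate optimal. Call an estimator \emph{linear} if it equals $\sum_iw_iY_i$, where the $w_i$ may depend on $Z_1,\dots,Z_n$ and $r$.

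\begin{proposition}\label{pr:lin}
Let $k=1$ and $r\propto n^{-b}$ with $0<b\le1/(2s+1)$. There is $c_b>0$ such that, for all large $n$, every linear estimator satisfies
\[
\Risk_\TOT(\hat\tau,\mathcal U(r))\ge c_b\,r^s(\log n)^{s/2}.
\]
\end{proposition}

The minimax rate in this range is $r^s$. The bound covers local polynomial and donut-hole estimators with any deterministic bandwidth and hole, as well as optimized linear weights of the kind used by Armstrong and Koles\'ar (2018).

\section{Filtered Donut and Local Profile Regression}\label{sec:est}

We now construct the estimators in Theorem \ref{th:main}.

\subsection{Proposed Method for the Total Effect}

Suppose for the moment that the coefficients in \eqref{eq:model} are constant. Well inside the treated region, the contamination $\ell=y-Y_{\one}$ solves $\ell=\delta W\ell$. The filter $(I-\delta W)/(1-\delta)$ therefore removes $\ell$ and preserves constants. This filter is unknown, but it keeps working after it is composed with any other filter that preserves constants. So let two players each choose a filter, one to make the doubly filtered outcome small and the other to make it large. Either player can force the answer $Y_{\one}(0)$ by choosing the correct filter. Hence $Y_{\one}(0)$ is the value of the game.

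To implement this, fix a smooth probability density $\psi$ supported in $B(0,a)$. Let
\[
\psi_h^\pm(z)=h^{-k}(\psi Q_h^\pm)\big((z-z_h^\pm)/h\big),
\]
where $Q_h^\pm$ is the polynomial of degree at most $p$ for which $\int\psi_h^\pm P=P(0)$ for all polynomials $P$ of degree at most $p$. The coefficients of $Q_h^\pm$ are bounded, because the Gram matrix is fixed and $\|z_h^\pm\|\le h$. The donut estimator with its window shifted by $u$ is
\[
\hat g_h^\pm(u)=\frac{2^k}n\sum_{i=1}^nY_i\,\psi_h^\pm(Z_i-u).
\]
Put $V=1+\{1+(2/(1-\bar\delta))^{2p+1}\}^{p+1}$. Let $\mathcal F_h$ be the set of signed measures $\Phi$ on $B(0,ah)$ such that $\|\Phi\|\le V$ and $\Phi P=P$ for all polynomials $P$ of degree at most $p$. Let $\mathcal H=\{2^jh_*:j=0,1,\dots\}\cap(0,1/2]$.

\begin{definition}[Filtered Donut Regression]
Given $\lambda>0$, let
\[
\hat\beta^\pm=\inf_{h\in\mathcal H,\ \Phi\in\mathcal F_h}\ \sup_{h'\in\mathcal H,\ \Phi'\in\mathcal F_{h'}}\Big\{\iint\hat g^\pm_{h\vee h'}(u+v)\,\Phi(du)\Phi'(dv)+\lambda h^s-\lambda (h')^s\Big\}.
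\]
The estimator $\hat\tau_\TOT$ is $\hat\beta^+-\hat\beta^-$, truncated to $[-2M,2M]$.
\end{definition}

The penalty charges each player for the bias that a wide window can cause. The value $\hat\beta^\pm$ is a Lipschitz function of $(\hat g_h^\pm)_{h\in\mathcal H}$ in the sup-norm, so it is measurable.

\subsection{Proposed Method for the Direct Effect}\label{sec:profile}

Let $k=1$ and let the weights be uniform. Then $Ay$ and $Ad$ are continuous, so $\tau_\DIR=y(0+)-y(0-)$. The difficulty is that $y$ bends on the scale $r$, so polynomials approximate it poorly on windows of that size. We replace them by a finite-dimensional family that contains the possible bends.

Let $H(x)=\mathbf 1\{x\ge0\}$ and $\bar Ag(x)=\frac12\int_{x-1}^{x+1}g$. For $|\delta_0|\le\bar\delta$, let $R=\sum_{j\ge0}\delta_0^j\bar A^j$. For polynomials $\pi,P_1,P_2,P_3$ of degree at most $p$, define
\begin{equation}\label{eq:f}
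q=P_1+P_2H+P_3\bar AH,\qquad f=\sum_{i=0}^pR(\pi\bar AR)^iq .
\end{equation}
Let $f^\pm$ be the continuous extension to $[0,1]$ of $x\mapsto f(\pm x)$, $0<x<1$. For $\rho\in[0,1]$ and a further polynomial $Q$ of degree at most $p$, the \emph{profiles} are
\[
\varphi_\theta^\pm(x)=f^\pm(\rho x)+Q(x),\qquad x\in[0,1],\qquad\theta=(\rho,\delta_0,\pi,P_1,P_2,P_3,Q).
\]
Let $\Theta$ be the compact set of $\theta$ whose polynomial coefficients are bounded by the constant $C_0$ of Lemma \ref{le:approx}. This family does not depend on $r$ or $n$.

\begin{definition}[Local Profile Regression]
Given $h$, let $\hat G^\pm(t)=\frac2{nh}\sum_iY_i\mathbf 1\{0<\pm Z_i\le th\}$. Let $\hat\theta^\pm$ be a measurable minimizer over $\Theta$ of
\[
\int_0^1\Big(\hat G^\pm(t)-\int_0^t\varphi_\theta^\pm\Big)^2dt .
\]
The estimator is $\tilde\tau(h)=\varphi^+_{\hat\theta^+}(0)-\varphi^-_{\hat\theta^-}(0)$.
\end{definition}

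\subsection{Theoretical Properties}

\begin{theorem}\label{th:tot}
If $\lambda$ is a sufficiently large constant, then for all $n\ge1$ and $r\le r_0$,
\[
\Risk_\TOT(\hat\tau_\TOT,\mathcal P(r))\le C(h_*^s+r^s).
\]
\end{theorem}

The main obstacle is that $\delta$ varies with $z$, so that $I-\delta W$ is not a convolution and does not commute with other filters. Lemma \ref{le:filter} shows that a fixed power of $I-\delta(0)W$ still removes the contamination to the required order.

\begin{theorem}\label{th:dir}
Let $k=1$. For all $n\ge1$ and $0<h\le r\le r_0$,
\[
\Risk_\DIR(\tilde\tau(h),\mathcal U(r))\le C\big(h^s+(nh)^{-1/2}\big).
\]
\end{theorem}

This is the usual bias--variance bound, and it holds all the way up to $h=r$. The parameter $\theta$ is not identified, so the proof does not invert a design matrix. It uses the fact that the profiles depend analytically on $\theta$.

\subsection{Choice of $h$}

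If $r$ is known, we use $\tilde\tau(\min\{r,h_*\})$. Otherwise, for $j=0,1,\dots$ let
\[
h_j=2^{-j}h_*,\qquad \sigma_j=\sqrt{\frac{j+3}{nh_j}},\qquad\mathcal J=\{j:\sigma_j\le1\}.
\]
For $j\in\mathcal J$, compute $\tilde\tau(h_j)$ on each of $j+3$ disjoint subsamples of size $\lfloor n/(j+3)\rfloor$, and let $\bar\tau_j$ be the median of the results. This device (Nemirovski and Yudin 1983) lets us work with two moments only. Define $\hat\tau_\DIR$ as
\[
\min_{i\in\mathcal J}\max_{j\in\mathcal J}\{\bar\tau_{i\vee j}+\lambda\sigma_i-\lambda\sigma_j\},
\]
truncated to $[-2L,2L]$, or as zero if $\mathcal J$ is empty.

\begin{theorem}\label{th:adapt}
Let $k=1$. If $\lambda$ is a sufficiently large constant, then $\Risk_\DIR(\hat\tau_\DIR,\mathcal U(r))\le Cv_n(r)$ for all $n\ge1$ and $r\le r_0$.
\end{theorem}

\section{Conclusion}\label{sec:conc}

With spillovers along the running variable, the radius determines how well each treatment effect can be learned. Wide spillovers obscure the total effect and narrow ones obscure the direct effect. When the radius is comparable to the usual bandwidth, both effects are estimable at the usual rate, and the radius need not be known. Our results concern rates. The estimators use the smoothness bounds, their constants are not optimized, and the constant in Theorem \ref{th:dir}, on which $\lambda$ in Theorem \ref{th:adapt} depends, is not explicit. Practical tuning and distribution theory remain open.

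\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Armstrong, T. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
\item Aronow, P., N. Basta and M. E. Halloran (2017). The regression discontinuity design under interference: a local randomization-based approach. \emph{Observational Studies} 3.
\item Atiyah, M. and I. Macdonald (1969). \emph{Introduction to Commutative Algebra}. Addison-Wesley.
\item Auerbach, E., Y. Cai and A. Rafi (2024). Regression discontinuity design with spillovers. arXiv:2404.06471. Theorem numbers refer to the revised version.
\item Brown, L. and M. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24.
\item Dal Torrione, E., T. Arduini and L. Forastiere (2024). Regression discontinuity designs under interference. arXiv:2410.02727.
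\item DeVore, R. and G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
\item Faridani, S. and P. Niehaus (2022). Linear estimation of global average treatment effects. arXiv:2209.14181.
\item Fran\c{c}oise, J.-P. and Y. Yomdin (1997). Bernstein inequalities and applications to analytic geometry and differential equations. \emph{Journal of Functional Analysis} 146.
\item Goldenshluger, A. and O. Lepski (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Annals of Statistics} 39.
\item Hahn, J., P. Todd and W. van der Klaauw (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69.
\item Harchaoui, Z., A. Juditsky, A. Nemirovski and D. Ostrovskii (2018). Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.
\item Hayes, A. and K. Levin (2024). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.
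\item Juditsky, A. and A. Nemirovski (2018). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355.
\item Kandiros, V., C. Harshaw and F. S\"avje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\item Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35.
\item Leung, M. (2022). Rate-optimal cluster-randomized designs for spatial interference. \emph{Annals of Statistics} 50.
\item Manski, C. (1993). Identification of endogenous social effects: the reflection problem. \emph{Review of Economic Studies} 60.
\item Nemirovski, A. and D. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Noack, C. and C. Rothe (2023). Donut regression discontinuity designs. arXiv:2308.14464.
\item Owusu, J. and M. Avila M\'arquez (2026). Causal identification under interference: the role of treatment assignment independence. arXiv:2604.22532.
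\item Ruiz, J. (1993). \emph{The Basic Theory of Power Series}. Vieweg.
\item Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Annals of Statistics} 8.
\item Yomdin, Y. (2014). Bautin ideals and Taylor domination. \emph{Publicacions Matem\`atiques} 58 (S1).
\end{list}}

\appendix

\section{Appendix}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:main}}

The upper bounds in (a) and (c) are Theorems \ref{th:tot} and \ref{th:adapt}. The upper bound in (b) follows from Theorem \ref{th:dir} with $h=\min\{r,h_*\}$, or from the estimator zero. It remains to prove the lower bounds.

All models in this proof have uniform weights and $N(0,\sigma^2)$ errors. In the \emph{null model} all four coefficient functions vanish. It belongs to every $\mathcal U(r)$, and both of its effects are zero. Consider an alternative in $\mathcal U(r)$ with outcome function $y$, in which the effect of interest equals $t$. Since $|y|\le M$, the second moment of the likelihood ratio under the null is
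\[
\big(\E e^{y(Z_1)^2/\sigma^2}\big)^n\le\exp\Big(2C_1n\int y^2\Big)
\]
for a constant $C_1$. Let $e_0$ and $e_1$ be the root mean squared errors of $\hat\tau$ under the null and the alternative. Bounding the mean of $\hat\tau$ under the alternative by Cauchy--Schwarz gives
\begin{equation}\label{eq:two}
|t|\le e_1+e_0\exp\Big(C_1n\int y^2\Big).
\end{equation}
Let $\chi\ge0$ be smooth and supported in $B(0,1)$, with $\chi(0)=1$. In each alternative below, the coefficient functions that are not mentioned are zero, and $c$ is small enough for Assumption \ref{as:model} to hold.

\paragraph{Case 1: sampling error.} Let $m^+(z)=ch_*^s\chi(z/h_*)$. Both effects equal $ch_*^s$, and $n\int y^2\le C$. By \eqref{eq:two}, both minimax risks are at least a constant times $h_*^s$.

\paragraph{Case 2: wide spillovers.} Let $\delta=\bar\delta$ and $m^+(z)=cr^s\chi((z-z_r^-)/(ar))$. Then $m^+$ vanishes on $\mathcal T$, so $y=0$. It is nonnegative and supported in $B(0,r)$, so
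\[
\tau_\TOT=\sum_{j\ge0}\bar\delta^jA^jm^+(0)\ge\bar\delta\,Am^+(0),
\]
which is a positive constant times $r^s$. Together with \eqref{eq:two} and Case 1, this proves (a).

\paragraph{Case 3: narrow spillovers.} Let $k=1$, $m^+=t$ and $\gamma=-t$, where $0<t\le1$. Then $\tau_\DIR=t$. The function $y=t(d-Ad)$ is bounded by $t$ and vanishes outside $[-r,r]$, so
\begin{equation}\label{eq:three}
t\le e_1+e_0\exp(2C_1nrt^2).
\end{equation}
The choice $t=\min\{1,(nr)^{-1/2}\}$, together with Case 1, proves (b).

\paragraph{Case 4: unknown radius.} Suppose $e_0\le C'h_*^s$, and put $x=e+h_*/r$. If $x\le x_0$ or $n\le n_0$, for constants $x_0,n_0$ depending on $C'$, then the converse in (c) follows from (b). Otherwise use \eqref{eq:three} with
\[
t=c\min\big\{1,\sqrt{(\log x)/(nr)}\big\},\qquad c\le1,\qquad 2C_1c^2\le1/6 .
\]
If $nr>\log x$, then because $h_*^s\le(nh_*)^{-1/2}$, the last term of \eqref{eq:three} is at most $C'(nr)^{-1/2}(r/h_*)^{1/2}x^{1/6}$. This is at most $t/2$ when $x_0$ is large. If $nr\le\log x$, then $t=c$. Also $nr\le\log(e+n)$, since either $nr\le1$ or $h_*/r\le n$. The last term of \eqref{eq:three} is then at most $C'n^{-1/3}(e+n)^{1/6}$, which is at most $t/2$ when $n_0$ is large. In both cases $e_1\ge t/2$. Together with Case 1, this proves (c). \qed

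\subsection{Proof of Proposition \ref{pr:llr}}

Write $\delta_0=\delta(0)$ and $\kappa=\delta_0\tau_\DIR+\gamma(0)$. Freezing the coefficients at zero gives the bounded function
\[
f=R\big(m^-(0)+\tau_\DIR H+\gamma(0)\bar AH\big)=\frac{m^-(0)}{1-\delta_0}+\tau_\DIR H+\kappa\sum_{j\ge1}\delta_0^{j-1}\bar A^jH .
\]
Here $\bar A^jH(\pm x)=\frac12\pm\frac12\PP(|S_j|\le x)$ for $x\ge0$.

Let $D(x)=y(rx)-f(x)$. The coefficients are Lipschitz, so for $|x|\le1/r-1$,
\[
D(x)=\delta(rx)\bar AD(x)+E(x),\qquad|E(x)|\le Cr|x| .
\]
Iterating $\lfloor1/(2r)\rfloor$ times gives $|D(x)|\le Cr(1+|x|)$ for $|x|\le1/(2r)$. Since $D$ is bounded, the same bound holds for $|x|\le 1/r$. Hence $\bar AD$ is $O(r)$ with Lipschitz constant $O(r)$ on $[-1,1]$, and the last display gives $|D(x)-D(0)|\le Cr|x|$ there. For $|x|>1$ this inequality follows from the bound on $|D(x)|$. So there is a number $y_0$ such that, for $0<z\le1$,
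\[
y(\pm z)=y_0\pm\frac12\Big(\tau_\DIR+\frac\kappa{1-\delta_0}\,\Omega(z/r)\Big)+O(z).
\]

With $g=m^+-m^-+\gamma$, we have $\tau_\TOT=\sum_j(\delta A)^jg(0)$. The $j$th term differs from $\delta_0^jg(0)$ by at most $C(j+1)^2\bar\delta^jr$. Thus $\kappa/(1-\delta_0)=\tau_\TOT-\tau_\DIR+O(r)$. The density of each $S_j$ is at most $1/2$, so $|\Omega(z/r)|\le Cz/r$. We may therefore replace $\kappa/(1-\delta_0)$ by $\tau_\TOT-\tau_\DIR$ in the last display.

Integrating against $K^\pm$ gives the claim for the population intercepts, with remainder $O(h)$. By Chebyshev's inequality, the normalized sample moments in the regressions on $(1,Z_i/h)$ are within $O_p((nh)^{-1/2})$ of their means. The population Gram matrices are fixed and nonsingular, and the result follows. \qed

\subsection{Proof of Proposition \ref{pr:lin}}

Use $N(0,\sigma^2)$ errors, and let constants depend on $b$. We may assume that the risk is at most $\epsilon=n^{-bs/2}$, since otherwise the claim holds for large $n$. The mean of the estimator is the linear functional $\Lambda(y)=\E\sum_iw_iy(Z_i)$. The null model gives $\sigma^2\E\sum_iw_i^2\le\epsilon^2$, so $|\Lambda(y)|\le C\sqrt n\sup|y|$.

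Take $m^\pm=0$, $\gamma=1$ and a constant $\delta$. Then $y=\sum_{j\ge0}\delta^jA^{j+1}d$ and $\tau_\TOT=\sum_{j\ge0}\delta^j$. The numbers $c_j=\Lambda(A^{j+1}d)-1$ therefore satisfy
\[
|c_j|\le C\sqrt n,\qquad\Big|\sum_{j\ge0}c_j\delta^j\Big|\le\epsilon\quad\text{for all }\delta\in[-\bar\delta,\bar\delta].
\]
Truncating the series at degree $\bar J=\lceil C\log n\rceil$, with $C$ large, leaves a polynomial bounded by $2\epsilon$ on this interval.

By Bernstein's inequality (DeVore and Lorentz 1993, Chapter 4), a polynomial of degree at most $\bar J$ that is bounded by one on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by $(|\zeta|+\sqrt{1+|\zeta|^2})^{\bar J}\le e^{\bar J|\zeta|}$. Cauchy's estimate on the circle of radius $u\bar\delta$ now gives
\[
|c_j|\le2\epsilon\,e^{\bar Ju}(u\bar\delta)^{-j},\qquad j\le\bar J .
\]
Fix $u\in(0,1)$ so small that $e^{\bar Ju}\le\epsilon^{-1/3}$. Let $J=\lfloor c\log n\rfloor$, with $c$ so small that $J\le\bar J$ and $(u\bar\delta)^{-J}\le\epsilon^{-1/3}$. Then $|c_{J-1}|\le2\epsilon^{1/3}$. Hence $g=A^Jd$ satisfies $\Lambda(g)\ge1/2$ for large $n$.

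For large $n$ we have $(J+2)r\le1$, so $g(z)=\PP(z+rS_J\ge0)$ on all of $[-1,1]$. By Fourier inversion, for $1\le i\le p+1$,
\[
\sup|g^{(i)}|\le r^{-i}\int|\xi|^{i-1}\Big|\frac{\sin\xi}\xi\Big|^Jd\xi\le C(r\sqrt J)^{-i}.
\]
Here we bounded $|\sin\xi/\xi|$ by $e^{-\xi^2/6}$ for $|\xi|\le2$ and by $1/|\xi|$ otherwise. It follows that $\|tg\|_s\le L$ when $t$ is a small constant times $(r\sqrt J)^s$. The model with $m^+=m^-=tg$ and $\delta=\gamma=0$ has $\tau_\TOT=0$, while the estimator has mean $t\Lambda(g)\ge t/2$. \qed

\subsection{Proof of Theorem \ref{th:tot}}

Let $N=(p+1)(2p+1)$, and let $h^\circ$ be the smallest $h\in\mathcal H$ with $ah\ge Nr$. If there is none, then $r>a/(4N)$ and truncation gives the result. Otherwise $h^\circ\le h_*+2Nr/a$. We treat $\hat\beta^+$ and drop the superscript. The argument for $\hat\beta^-$ is the same, with $Y_{\zero}$ in place of $Y_{\one}$.

\paragraph{Bias.} Let $g_h=\E\hat g_h$, so that $g_h(u)=\int\psi_h(z)y(z+u)\,dz$ for $\|u\|\le2ah$. Let $\Phi^\circ\in\mathcal F_{h^\circ}$ be the filter of Lemma \ref{le:filter}. For $h\in\mathcal H$ with $h\ge h^\circ$, and any $\Phi\in\mathcal F_h$,
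\begin{align*}
\iint g_h(u+v)\,\Phi^\circ(du)\Phi(dv)&=\int\psi_h\cdot\Phi(\Phi^\circ y)=\int\psi_h\cdot\Phi P^++O(h^s)\\
&=P^+(0)+O(h^s)=Y_{\one}(0)+O(h^s).
\end{align*}
The second equality uses Lemma \ref{le:filter}, which applies because $\Phi^\circ y$ is evaluated only on $B(z_h^+,2ah)$. The last uses Lemma \ref{le:smooth}. Take $\lambda$ at least as large as the final implicit constant, which does not depend on $\lambda$.

\paragraph{Noise.} Let $U_h(x)=(\hat g_h-g_h)(hx)$. Each derivative of $U_h$ of order at most $k$ is a centered sample mean with variance at most $C/(nh^k)$. Sobolev's inequality on the cube $[-2a,2a]^k$ gives
\[
\E\sup|U_h|^2\le C\sum_{|\alpha|\le k}\int\E|\partial^\alpha U_h|^2\le\frac C{nh^k}.
\]
Put $\xi=V^2\max_{h\in\mathcal H}\sup|U_h|$. Summing over the geometric grid $\mathcal H$ gives $\E\xi^2\le C/(nh_*^k)\le Ch_*^{2s}$. Replacing $\hat g$ by $g$ changes each double integral in the definition of $\hat\beta$ by at most $\xi$.

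\paragraph{Conclusion.} Apply Lemma \ref{le:minmax} to the pairs $\alpha=(h,\Phi)$, with $\mathrm{pen}(\alpha)=\lambda h^s$ and $\alpha^\circ=(h^\circ,\Phi^\circ)$. Its hypothesis follows from the bias bound at bandwidth $h\vee h^\circ$, since $\mathcal F_h\subset\mathcal F_{h\vee h^\circ}$. We obtain $|\hat\beta-Y_{\one}(0)|\le2\lambda(h^\circ)^s+\xi$. Truncation does not increase the error, because $|\tau_\TOT|\le2M$. \qed

\subsection{Proof of Theorem \ref{th:dir}}

On $C[0,1]$, let $|g|_w$ be the $L^2[0,1]$ norm of $t\mapsto\int_0^tg$. This is a norm, and $|g|_w\le\sup|g|$. By Lemma \ref{le:analytic}, the map $(\theta,\theta')\mapsto\varphi_\theta^\pm-\varphi_{\theta'}^\pm$ is analytic near $\Theta\times\Theta$. Lemma \ref{le:norm} therefore gives
\begin{equation}\label{eq:equiv}
\sup|\varphi_\theta^\pm-\varphi_{\theta'}^\pm|\le C\,|\varphi_\theta^\pm-\varphi_{\theta'}^\pm|_w\qquad\text{for all }\theta,\theta'\in\Theta .
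\end{equation}
The constant depends only on the family of profiles, and so not on $n$, $h$ or $r$.

We have $\E\hat G^\pm(t)=\int_0^ty(\pm hx)\,dx$ and $\mathrm{Var}\,\hat G^\pm(t)\le C/(nh)$. Let $\theta^\pm$ be as in Lemma \ref{le:approx}. By the triangle inequality and the definition of $\hat\theta^\pm$,
\[
|\varphi^\pm_{\hat\theta^\pm}-\varphi^\pm_{\theta^\pm}|_w\le2\|\hat G^\pm-\E\hat G^\pm\|_{L^2}+Ch^s .
\]
The right side has root mean square at most $C(h^s+(nh)^{-1/2})$. Now use \eqref{eq:equiv}, the bound $|\varphi^\pm_{\theta^\pm}(0)-y(0\pm)|\le Ch^s$ from Lemma \ref{le:approx}, and $\tau_\DIR=y(0+)-y(0-)$. \qed

\subsection{Proof of Theorem \ref{th:adapt}}

Let $j^\circ$ be the smallest $j\ge0$ with $h_j\le r$. Either $j^\circ=0$, or $h_{j^\circ}>r/2$ and $j^\circ\le1+\log_2(h_*/r)$. In both cases $\min\{1,\sigma_{j^\circ}\}\le Cv_n(r)$. If $j^\circ\notin\mathcal J$, truncation gives the result, so suppose $j^\circ\in\mathcal J$.

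Let $j\in\mathcal J$ with $j\ge j^\circ$. Then $j+3\le n$, so each subsample has at least $n/(2(j+3))$ observations. Also $h_j^s\le\sigma_0\le\sigma_j$. By Theorem \ref{th:dir}, each subsample estimator has root mean squared error at most $C_2\sigma_j$. The median can miss by more than $uC_2\sigma_j$ only if at least half of these independent estimators do. Chebyshev's inequality and a union bound over subsets give
\[
\PP(|\bar\tau_j-\tau_\DIR|>uC_2\sigma_j)\le(2/u)^{j+3},\qquad u\ge1 .
\]
Let $\lambda\ge8C_2$ and $\xi_j=(|\bar\tau_j-\tau_\DIR|-\lambda\sigma_j)_+$. Then
\[
\E\xi_j^2\le C_2^2\sigma_j^2\int_8^\infty2u(2/u)^{j+3}du\le C\sigma_j^24^{-j}\le C\sigma_0^2(j+3)2^{-j}.
\]
Hence $\xi=\max_{j\in\mathcal J,\,j\ge j^\circ}\xi_j$ satisfies $\E\xi^2\le C\sigma_0^2$. Lemma \ref{le:minmax}, with $T(i,j)=\bar\tau_{i\vee j}$ and $\mathrm{pen}(j)=\lambda\sigma_j$, gives $|\hat\tau_\DIR-\tau_\DIR|\le2\lambda\sigma_{j^\circ}+\xi$. \qed

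\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{le:minmax}
Let $T(\alpha,\alpha')$ be a symmetric real function and let $\mathrm{pen}\ge0$. Suppose that some $\alpha^\circ$ satisfies $|T(\alpha^\circ,\alpha)-\tau|\le\mathrm{pen}(\alpha^\circ)+\mathrm{pen}(\alpha)+\xi$ for all $\alpha$. Then
\[
\Big|\inf_\alpha\sup_{\alpha'}\{T(\alpha,\alpha')+\mathrm{pen}(\alpha)-\mathrm{pen}(\alpha')\}-\tau\Big|\le2\,\mathrm{pen}(\alpha^\circ)+\xi .
\]
\end{lemma}

\begin{lemma}\label{le:smooth}
For every model in $\mathcal P(r)$ there are polynomials $P^\pm$ of degree at most $p$ such that, on $B(0,1/2)$,
\[
|Y_{\one}(z)-P^+(z)|+|Y_{\zero}(z)-P^-(z)|\le C(\|z\|^s+r^s).
\]
\end{lemma}

\begin{lemma}\label{le:filter}
Let $N=(p+1)(2p+1)$. For every model in $\mathcal P(r)$ there is a signed measure $\Phi^\circ$ with the following property. Whenever $Nr/a\le h\le1/2$, we have $\Phi^\circ\in\mathcal F_h$ and $|\Phi^\circ y-P^\pm|\le Ch^s$ on $B(z_h^\pm,2ah)$.
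\end{lemma}

A map into a Banach space is called analytic if it is locally the sum of a power series that converges absolutely in norm.

\begin{lemma}\label{le:analytic}
For any bound on the polynomial coefficients, $\theta\mapsto\varphi^\pm_\theta$ extends to an analytic map from a neighborhood of $\Theta$ into $C[0,1]$.
\end{lemma}

\begin{lemma}\label{le:approx}
Let $k=1$. There is a constant $C_0$ such that, for every model in $\mathcal U(r)$ and every $h\le r$, some $\theta^\pm\in\Theta$ satisfy
\[
\sup_{0<x<1}|y(\pm hx)-\varphi^\pm_{\theta^\pm}(x)|\le Ch^s .
\]
\end{lemma}

\begin{lemma}\label{le:norm}
Let $(X,\|\cdot\|)$ be a real Banach space with a second norm $|\cdot|_w\le\|\cdot\|$. Let $\varphi$ be an analytic map into $X$, defined near a compact subset $\mathcal K$ of a Euclidean space. Then there is $C_\varphi<\infty$ such that $\|\varphi(\theta)\|\le C_\varphi|\varphi(\theta)|_w$ for all $\theta\in\mathcal K$.
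\end{lemma}

\section{Proofs of Auxiliary Lemmas}\label{app:lemproofs}

\subsection{Proof of Lemma \ref{le:minmax}}

When $\alpha=\alpha^\circ$, the expression in braces is at most $\tau+2\,\mathrm{pen}(\alpha^\circ)+\xi$ for every $\alpha'$. When $\alpha'=\alpha^\circ$, it is at least $\tau-2\,\mathrm{pen}(\alpha^\circ)-\xi$ for every $\alpha$. \qed

\subsection{Proof of Lemma \ref{le:smooth}}

Each of the two functions equals $\sum_j(\delta A)^jg$, with $g=m^++\gamma$ or $g=m^-$. Let $(X_j)$ be a random walk started at zero with step distribution $W$. For $z\in B(0,1/2)$ and $j\le1/(2r)$,
\[
(\delta A)^jg(z)=\E\big[\delta(z+X_0)\cdots\delta(z+X_{j-1})\,g(z+X_j)\big].
\]
In computing the H\"older norm of the product by Leibniz's rule, at most $p+1$ factors are differentiated or differenced in any term. The other $\delta$ factors are bounded by $\bar\delta$. The product, and hence its expectation, therefore has $\|\cdot\|_s\le C(j+1)^{p+1}\bar\delta^j$ on $B(0,1/2)$.

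The sum over $j\le1/(2r)$ thus has bounded H\"older norm, and we take $P^\pm$ to be its Taylor polynomial at zero. The remaining terms total at most $C\bar\delta^{1/(2r)}\le Cr^s$. \qed

\subsection{Proof of Lemma \ref{le:filter}}

\paragraph{The filter.} Define
\[
F=I-\delta(0)W,\qquad\Phi_0=\Big(\frac F{1-\delta(0)}\Big)^{2p+1},\qquad\Phi^\circ=I-(I-\Phi_0)^{p+1}=\sum_{j=0}^p(I-\Phi_0)^j\Phi_0 .
\]
The measure $I-\Phi_0$ has total mass zero, so it annihilates constants and lowers the degree of every other polynomial. Hence $\Phi^\circ$ preserves polynomials of degree at most $p$. It is supported in $B(0,Nr)$ and has $\|\Phi^\circ\|\le V$. Thus $\Phi^\circ\in\mathcal F_h$.

We treat the sign $+$; the sign $-$ is identical. Let $U=B(z_h^+,3ah)$ and $\ell=y-Y_{\one}$, extended by zero outside $\mathcal Z$. By Lemma \ref{le:smooth}, $\Phi^\circ Y_{\one}=P^++O(h^s)$ on $B(z_h^+,2ah)$. In view of the last expression for $\Phi^\circ$, it suffices to show that
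\begin{equation}\label{eq:kill}
|F^{2p+1}\ell(z)|\le Ch^s\qquad\text{whenever }B(z,(2p+1)r)\subset U .
\end{equation}

\paragraph{One application of $F$.} If $B(z,r)\subset U$, then $d(z)=Ad(z)=1$, so \eqref{eq:model} gives $\ell(z)=\delta(z)W\ell(z)$. Let $\pi$ be the Taylor polynomial of $\delta-\delta(0)$ of degree $p$ at zero. It has no constant term. Define $E$ by
\[
F\ell=\pi W\ell+E .
\]
Since $U\subset B(0,h)$, we have $|E(z)|\le Ch^s$ whenever $B(z,r)\subset U$.

For $0\le j\le i$, a \emph{term of type} $(i,j)$ is a function $z^\alpha\,\Gamma\ell(z)$, where $|\alpha|=j$ and $\Gamma$ is a signed measure with $\|\Gamma\|\le Ch^{i-j}$. Such a term is $O(h^i)$ on $B(0,h)$. For a measure $\Gamma$ supported in $B(0,h)$, put $\Gamma_{[\beta]}(du)=u^\beta\,\Gamma(du)$. Then $\|\Gamma_{[\beta]}\|\le h^{|\beta|}\|\Gamma\|$, and the binomial theorem gives
\begin{equation}\label{eq:binom}
\Gamma(z^\alpha g)=\sum_{\beta\le\alpha}\binom\alpha\beta z^\beta\,\Gamma_{[\alpha-\beta]}g .
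\end{equation}
Apply \eqref{eq:binom} to the measure $F$, and use $F\Gamma=\Gamma F$. For a term of type $(i,j)$, this yields
\[
F(z^\alpha\Gamma\ell)=z^\alpha\Gamma(\pi W\ell)+\sum_{\beta\le\alpha,\ \beta\ne\alpha}\binom\alpha\beta z^\beta F_{[\alpha-\beta]}\Gamma\ell+z^\alpha\Gamma E .
\]
Expand the first part by \eqref{eq:binom}. A monomial of $\pi$ of degree $b\ge1$ produces terms of type $(i+b,j')$ with $j'\le j+b$. The second part consists of terms of type $(i,j')$ with $j'<j$. In every case the quantity $2i-j$ increases by at least one, and the radius of the support of the measure increases by at most $r$.

\paragraph{Iteration.} The function $\ell$ is a term of type $(0,0)$. By induction on $t\le2p+1$, the function $F^t\ell$ is the sum of
\begin{itemize}
\item a bounded number of terms with $2i-j\ge t$, whose measures are supported in $B(0,tr)\subset B(0,h)$; and
\item an error that is $O(h^s)$ at every $z$ with $B(z,tr)\subset U$.
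\end{itemize}
For the second item, the error at step $t+1$ consists of $F$ applied to the previous error and of the functions $z^\alpha\Gamma E$. Both are $O(h^s)$ when $B(z,(t+1)r)\subset U$. At $t=2p+1$, every term has $i\ge p+1\ge s$. This proves \eqref{eq:kill}. \qed

\subsection{Proof of Lemma \ref{le:analytic}}

Fix $\eta_0>0$ with $\bar\delta e^{\eta_0}(1+\eta_0)<1$. The open ellipse
\[
\mathcal E=\{\zeta\in\mathbb C:|\zeta|+|1-\zeta|<1+2\eta_0\}
\]
is convex, contains $[0,1]$ and is invariant under $\zeta\mapsto1-\zeta$. For $0<\eta\le\eta_0$, let $X_\eta$ be the Banach space of sequences $(g_i)_{i\in\mathbb Z}$ of holomorphic functions on $\mathcal E$ with finite norm $\sup_ie^{-\eta|i|}\sup_{\mathcal E}|g_i|$. We identify such a sequence with the function on the real line given by $g(i+x)=g_i(x)$ for $0\le x<1$.

In these coordinates,
\[
(\bar Ag)_i(\zeta)=\frac12\Big(\int_\zeta^1g_{i-1}+\int_0^1g_i+\int_0^\zeta g_{i+1}\Big),
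\]
with integration along segments. So $\bar A$ has norm at most $e^{\eta_0}(1+\eta_0)$ on each $X_\eta$. The series defining $R$ therefore converges in operator norm for complex $\delta_0$ in a disc of radius larger than $\bar\delta$.

The function $H$ belongs to every $X_\eta$, and multiplication by a monomial is bounded from $X_\eta$ to $X_{\eta'}$ when $\eta<\eta'$. Passing through a finite increasing sequence of indices, we see that $f$ in \eqref{eq:f} belongs to $X_{\eta_0}$. As an element of that space it is a polynomial in the coefficients of $\pi,P_1,P_2,P_3$, with coefficients holomorphic in $\delta_0$. The same argument shows that, if the coefficients of $P_1,P_2,P_3$ are bounded by $2L$ and those of $\pi$ by $Lr$, then
\begin{equation}\label{eq:Xbound}
\|f\|_{X_{\eta_0}}\le C,\qquad\|(\pi\bar AR)^{p+1}q\|_{X_{\eta_0}}\le Cr^{p+1}.
\end{equation}

Finally, $f^+(\rho x)=f_0(\rho x)$ and $f^-(\rho x)=f_{-1}(1-\rho x)$. When $\rho$ lies in a compact subset of $\mathcal E$ and $x\in[0,1]$, both arguments stay in a compact subset of $\mathcal E$. By Cauchy's estimates, the operators $g\mapsto g_0(\rho\,\cdot)$ and $g\mapsto g_{-1}(1-\rho\,\cdot)$ from $X_{\eta_0}$ to $C([0,1];\mathbb C)$ are holomorphic in $\rho\in\mathcal E$. Hence $\varphi_\theta^\pm$ is jointly analytic in $\theta$, and it is real for real $\theta$. \qed

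\subsection{Proof of Lemma \ref{le:approx}}

Let $\delta_0=\delta(0)$. Let $P_1,P_2,P_3,\pi$ be the Taylor polynomials of degree $p$ at $x=0$ of
\[
m^-(rx),\qquad(m^+-m^-)(rx),\qquad\gamma(rx),\qquad\delta(rx)-\delta_0,
\]
and let $E_1,\dots,E_4$ be the corresponding remainders. Then \eqref{eq:Xbound} applies. Telescoping in \eqref{eq:f} gives
\[
f=q+(\delta_0+\pi)\bar Af-(\pi\bar AR)^{p+1}q .
\]
Subtract this from \eqref{eq:model}. For $|x|\le1/r-1$, the difference $D(x)=y(rx)-f(x)$ satisfies
\begin{equation}\label{eq:D}
D=\delta(r\,\cdot)\bar AD+E,\qquad E=E_1+E_2H+E_3\bar AH+E_4\bar Af+(\pi\bar AR)^{p+1}q .
\end{equation}

Call an interval $(i,i+1)$, $i\in\mathbb Z$, a cell. By Taylor's theorem and \eqref{eq:Xbound},
\[
|E(x)|\le Cr^s(1+|x|)^se^{\eta_0|x|}.
\]
Since $r\le r_0$, equation \eqref{eq:D} holds on $[-p-2,p+2]$. On each cell in this interval, $\|E_j\|_s\le Cr^s$, and Cauchy's estimates bound the H\"older norm of an element of $X_{\eta_0}$ by a constant times its norm in that space. Hence $\|E\|_s\le Cr^s$ on each of these cells.

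\paragraph{Size of $D$.} Let $|x|\le p+2$, and iterate \eqref{eq:D} $J=\lfloor1/r\rfloor-p-2$ times. Since $|D|\le Ce^{\eta_0/r}$ on $[-1/r,1/r]$ and $\bar\delta e^{\eta_0}<1$,
\[
|D(x)|\le Cr^s\sum_{j<J}(1+j)^s(\bar\delta e^{\eta_0})^j+C\bar\delta^Je^{\eta_0/r}\le Cr^s .
\]

\paragraph{Smoothness of $D$.} Write $\|\cdot\|_0$ for the sup-norm. We claim that, for $j=0,\dots,p+1$,
\[
\|D\|_{\min\{j,s\}}\le Cr^s\quad\text{on each cell in }[-p-2+j,\ p+2-j].
\]
The case $j=0$ was just shown. Suppose the claim holds for some $j\le p$. Almost everywhere, $(\bar AD)'(x)=\{D(x+1)-D(x-1)\}/2$. So $\|\bar AD\|_{j+1}\le Cr^s$ on each cell of the next smaller interval, and \eqref{eq:D} gives the claim for $j+1$. At $j=p+1$ we obtain $\|D\|_s\le Cr^s$ on $(-1,0)$ and on $(0,1)$.

\paragraph{Conclusion.} Put $\rho=h/r$, and let $Q^\pm$ be the one-sided Taylor polynomial of degree $p$ of $x\mapsto D(\pm\rho x)$ at $0+$. Its coefficients are at most $Cr^s$, and for $0<x<1$,
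\[
|y(\pm hx)-f^\pm(\rho x)-Q^\pm(x)|=|D(\pm\rho x)-Q^\pm(x)|\le Cr^s\rho^s=Ch^s .
\]
All the polynomial coefficients used are bounded by a constant, which we take as $C_0$. \qed

\end{document}
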